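\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[mathscr]{euscript}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\cost}{\overline{\mathsf{L}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the $\sH$-Consistency Bound for\\ Generalized Metrics in Multi-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label metrics such as the $F$-measure and the Jaccard index can be optimized through cost-sensitive classification. For this purpose, Mohri and Zhong (2026) proposed surrogate losses $\sfL_\tau$, $\tau \geq 0$, and stated an $\sH$-consistency bound for arbitrary costs. We give a short, elementary proof of this bound, with the same constants, for all costs when $\tau \geq 1$ and for all costs that are additive over the labels when $\tau < 1$. This covers every cost that arises from their generalized metrics. We do not prove the statement as printed, because it is false: for every $\tau \in [0,1)$ and every number of labels $l \geq 2$, the loss $\sfL_\tau$ is inconsistent for the subset zero-one loss. The original argument implicitly requires one score for each of the $2^l$ label vectors. With such scores, we obtain the bound for all costs and all $\tau$ in a few more lines. Finally, for $\tau = 0$ and costs that strictly favor the true label vector, we show that additivity is necessary as well as sufficient.
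\end{abstract}

\section{Introduction}

A multi-label classifier assigns a set of labels to each input, and it is often judged by a ratio of confusion counts, such as the micro-averaged $F$-measure \citep{koyejo2015}. Linearizing the ratio gives a cost-sensitive loss, which is then replaced by a smooth surrogate for training. The replacement is justified by an \emph{$\sH$-consistency bound} \citep{awasthi2022}, which controls the target estimation error in a hypothesis set $\sH$ in terms of the surrogate one. \citet{mao2025} carried out this program for binary classification, and \citet{mohri2026} extended it to $l$ labels. The main theorem of the latter paper, its Theorem~3, is an $\sH$-consistency bound for a family of comp-sum surrogates $\sfL_\tau$.

Its proof treats $\tau = 0$, $\tau \in (0,1)$ and $\tau \geq 1$ separately. In each case it moves probability mass between two label vectors. In the first two, it then solves for the best amount to move, minimizes the result over the two probabilities, and applies an entropy or power-mean inequality. The argument also has a gap. With $l$ scores, the softmax over label vectors is a product distribution, and the modified distribution generally is not, so no hypothesis realizes it. We know of no earlier proof that avoids this step.

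\textbf{Our Contributions.} We give a proof that is both shorter and complete, and we correct the scope of the statement.
\begin{enumerate}
\item In Section~\ref{sec:guarantees}, we establish the bound, with its original constants, for all costs if $\tau \geq 1$ and for additive costs if $\tau < 1$. In particular, it holds for all generalized metrics and all $\tau$. With one score per label vector, it holds for all costs and all $\tau$.
\item For additive costs and $\tau<1$, the same proof allows the factor $2^{l\tau}$ in the bound to be replaced by $2/(1-\tau)$.
\item In Section~\ref{sec:necessity}, we refute the unrestricted statement for every $l \geq 2$ and $\tau \in [0,1)$. For $\tau = 0$, we show that additivity is the exact condition among costs that strictly favor the true label vector.
\end{enumerate}
Appendix~\ref{app:related} compares these results with earlier work.

\textbf{Novelty of Our Techniques.}
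We never compute the best comparator. For $\tau \geq 1$, we compare with a point mass, which takes one line. For $\tau < 1$, we set the wrong scores to zero and then move all of them a distance $t$ in the right direction. The inequalities $e^v \geq 1 + v$ and $\log\cosh t \leq t^2/2$ bound the gain below by a quadratic in $t$, for $\tau = 0$ and $\tau \in (0,1)$ at once. Both moves have classical precedents: zeroing a wrong score in \citet{bartlett2006}, and exponential tilting in the dual proof of Pinsker's inequality \citep[Chapter~4]{boucheron2013}. The point here is that they preserve product distributions and together give the required constant.

\section{Preliminaries}
\label{sec:pre}

Let $\sX$ be the input space, let $\sY = \{+1,-1\}^l$, and let $n = 2^l$. A hypothesis $h$ assigns to each $x \in \sX$ a score vector $z = h(x) \in \Rset^l$. It predicts $\hat y = \sign(z)$, taken coordinatewise with $\sign(0) = +1$. Like \citet{mohri2026}, we work with \emph{symmetric and complete} hypothesis sets $\sH$. The only consequence of this assumption that we use is
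\[
\{h(x) \colon h \in \sH\} = \Rset^l \qquad \text{for every } x \in \sX.
\]

\textbf{$\sH$-Consistency Bound.}
For a loss $\ell$ and a distribution over $\sX \times \sY$, write $\sE_\ell(h) = \E[\ell(h,x,y)]$ and $\sE^*_\ell(\sH) = \inf_{h \in \sH} \sE_\ell(h)$. The \emph{minimizability gap} is
\[
\sM_\ell(\sH) = \sE^*_\ell(\sH) - \E_x\Big[\inf_{h \in \sH} \E[\ell(h,x,y) \mid x]\Big].
\]
An $\sH$-consistency bound for a surrogate $\sfL_\tau$ and a target $\sfL$ is an inequality
\begin{equation}
\label{eq:bound}
\sE_{\sfL}(h) - \sE^*_{\sfL}(\sH) + \sM_{\sfL}(\sH)
\leq \Gamma\big(\sE_{\sfL_\tau}(h) - \sE^*_{\sfL_\tau}(\sH) + \sM_{\sfL_\tau}(\sH)\big),
\end{equation}
valid for all distributions and all $h \in \sH$ with finite surrogate error. Here $\Gamma$ is concave and non-decreasing, with $\Gamma(0) = 0$.

\textbf{Bayes-Consistency.}
A surrogate is \emph{Bayes-consistent} if, over all measurable hypotheses, driving its error to the infimum also drives the target error to the infimum. In particular, an exact minimizer of the surrogate error must minimize the target error.

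\section{Cost-Sensitive Multi-Label Classification}
\label{sec:mll}

We first recall the target and surrogate losses of \citet{mohri2026}. We then state the bound and show why a hypothesis on the cost is needed.

\subsection{Target Losses}

A \emph{cost} is any function $\cost \colon \sY \times \sY \to \Rset_+$. It defines the target loss $\sfL(h,x,y) = \cost(\hat y, y)$. We call the cost \emph{additive} if there are real-valued functions $\cost_i$ such that
\[
\cost(y', y) = \sum_{i=1}^l \cost_i(y'_i, y).
\]
Each term may depend on the whole true label vector $y$. For $l = 1$, every cost is additive.

A \emph{generalized metric} is a ratio $\E[\ell_\alpha]/\E[\ell_\beta]$, where $\ell_\alpha$ and $\ell_\beta$ are affine functions of the quantities $\hat y_i y_i$, $y_i$ and $\hat y_i$, $1 \leq i \leq l$. It is optimized through the linearized losses $\ell^\lambda = \lambda \ell_\beta - \ell_\alpha$, $\lambda \in \Rset$, shifted by a constant so as to be non-negative. These are affine in $\hat y$, and hence additive.

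\subsection{Surrogate Losses}

The scores $z = h(x)$ define a softmax distribution over $\sY$:
\begin{equation}
\label{eq:product}
s_y = \frac{e^{\langle y, z\rangle}}{\sum_{y' \in \sY} e^{\langle y', z\rangle}}
= \prod_{i=1}^l \frac{e^{y_i z_i}}{2\cosh z_i}.
\end{equation}
Let $S = \sum_{y', y \in \sY} \cost(y',y)$, which \citet{mohri2026} denote by $\cost_{\rm sum}$. Their surrogate is\footnote{Their definition is written in terms of $\Phi_\tau(u) = \phi(1/u)$. For $\tau > 0$, it prints $\Phi_\tau$ with the opposite sign. We use the sign in their proof, which is also the one for which $\Phi_\tau \to \log$ as $\tau \to 0$.}
\begin{equation}
\label{eq:sur}
\sfL_\tau(h,x,y) = \sum_{y' \in \sY} \big[S - \cost(y',y)\big]\, \phi(s_{y'}),
\qquad
\phi(u) = \begin{cases} (1 - u^\tau)/\tau & \tau > 0,\\ -\log u & \tau = 0. \end{cases}
\end{equation}

We will also consider a variant with \emph{joint scores}. There, $h(x) \in \Rset^{\sY}$ has one entry per label vector, $s$ is its softmax, and $\hat y$ is a label vector of highest score, chosen by a fixed rule. The surrogate is still \eqref{eq:sur}, and symmetry and completeness give $\{h(x) \colon h \in \sH\} = \Rset^{\sY}$. Unless joint scores are mentioned, hypotheses have $l$ scores, as in Section~\ref{sec:pre}.

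\subsection{Theoretical Guarantees}
\label{sec:guarantees}

\begin{theorem}[\textbf{$\sH$-consistency bound}]
\label{thm:main}
Let $\sH$ be symmetric and complete. The bound \eqref{eq:bound} holds with
\[
\Gamma(t) = \begin{cases} 2\sqrt{S\, n^\tau\, t} & \tau \in [0,1),\\ \tau\, n^\tau\, t & \tau \geq 1, \end{cases}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\tau \geq 1$ and the cost is arbitrary, with either $l$ scores or joint scores;
\item[(b)] $\tau \in [0,1)$ and the cost is additive, with $l$ scores;
\item[(c)] $\tau \in [0,1)$ and the cost is arbitrary, with joint scores.
\end{enumerate}
In case (b), the factor $n^\tau$ can also be replaced by $2/(1-\tau)$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, is self-contained. The function $\Gamma$ is the one in \citet[Theorem~3]{mohri2026}. Cases (a) and (b) concern their surrogate with their $l$ scores. Case (c) is the setting in which their comparator exists. Up to normalization, its statement is known \citep{mao2024topk,cortes2024}, and our contribution there is the shorter proof.

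Since the linearized losses are additive, cases (a) and (b) supply the bound that \citet{mohri2026} use to analyze their algorithms.

\begin{corollary}
Let $\sH$ be symmetric and complete. For every generalized metric, every $\lambda \in \Rset$ and every $\tau \geq 0$, the bound \eqref{eq:bound} holds for the target $\ell^\lambda$, with $\Gamma$ as in Theorem~\ref{thm:main}.
\end{corollary}

\subsection{Necessity of a Condition on the Cost}
\label{sec:necessity}

\citet[Theorem~3]{mohri2026} assert case (b) without additivity. Their proof (Appendix~D.1 of that paper) changes two entries of $s$, keeps the others fixed, and takes the result to be realized by a hypothesis. For $l = 2$, however, \eqref{eq:product} forces $s_{++}s_{--} = s_{+-}s_{-+}$. Starting from the uniform distribution, every nonzero transfer between two entries violates this identity. The next result shows that no other argument can close the gap.

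\begin{theorem}[\textbf{Inconsistency for the subset zero-one loss}]
\label{thm:counter}
Let $l \geq 2$, $\tau \in [0,1)$ and $\cost(y',y) = 1_{y' \neq y}$, and let $\sH$ be symmetric and complete. There are a distribution and a hypothesis $h \in \sH$ such that both minimizability gaps vanish and
\[
\sE_{\sfL_\tau}(h) = \sE^*_{\sfL_\tau}(\sH), \qquad \sE_{\sfL}(h) > \sE^*_{\sfL}(\sH).
\]
\end{theorem}

Thus \eqref{eq:bound} fails for every $\Gamma$ with $\Gamma(0) = 0$. Taking $\sH$ to be all measurable hypotheses shows that Bayes-consistency for arbitrary costs \citep[Corollary~4]{mohri2026} fails too. For the logistic surrogate, which is the one used in their experiments, more can be said.

\begin{theorem}[\textbf{Characterization for $\tau = 0$}]
\label{thm:char}
Let $\sH$ be symmetric and complete, and suppose that $\cost(y,y) < \cost(y',y)$ whenever $y' \neq y$. Then $\sfL_0$ admits an $\sH$-consistency bound with respect to $\sfL$ if and only if the cost is additive.
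\end{theorem}

These two theorems are proved in Appendix~\ref{app:necessity}. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The $\sH$-consistency bound for generalized multi-label metrics follows from a comparison with a point mass when $\tau \geq 1$, and from zeroing and shifting the wrong scores when $\tau < 1$. For arbitrary costs, it remains true if $\tau \geq 1$ or if each label vector has its own score, and otherwise it can fail as soon as there are two labels. We have not determined which non-additive costs, if any, admit a bound with $l$ scores when $\tau \in (0,1)$.

\appendix

\section{Related Work}
\label{app:related}

\textbf{Comp-sum losses.}
\citet{mao2023} proved $\sH$-consistency bounds for comp-sum losses with respect to the multi-class zero-one loss. \citet{mao2024topk} and \citet{cortes2024} treated cost-sensitive versions with one score per class by perturbing the softmax. The idea of transferring mass between the predicted class and the best class, which we keep in case (c), comes from this line of work. The reduction to conditional regrets by Jensen's inequality is standard \citep{bartlett2006,awasthi2022}. For logistic losses, square-root bounds can also be derived from the strong convexity of the entropy, that is, from Pinsker's inequality; see \citet{nowak2019}. Our argument needs no such result and covers all $\tau \in [0,1)$ together.

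\textbf{Multi-label consistency.}
\citet{gao2011} proved that binary relevance is consistent for the Hamming loss. Multi-label comp-sum losses were introduced by \citet{mao2024multi}, with weights $1 - \cost$ in place of $S - \cost$. That paper also states bounds for arbitrary costs, and our example applies to its logistic loss. For the subset zero-one cost, that loss equals $-\log s_y$, so its minimizer matches the marginals of the labels. Under the distribution of Appendix~\ref{app:counter} with $\tau = 0$, the first label is positive with probability only $3/7$, although it is positive in the unique mode.

\textbf{Inconsistency results.}
The mechanism behind Theorem~\ref{thm:counter} is the familiar difference between marginal modes and the joint mode \citep{dembczynski2012}. For $\tau = 0$, inconsistency also follows from \citet{ramaswamy2016}: a convex calibrated surrogate for the $n$-class zero-one loss needs $n - 1$ scores, and $l < 2^l - 1$ for $l \geq 2$. \citet{zhang2026} proved a lower bound of $2^{l-1}$ scores for the per-instance Jaccard loss. These results do not apply directly when $\tau > 0$, since $\sfL_\tau$ is then not convex in the scores. Theorem~\ref{thm:char} is analogous to the result of \citet{finocchiaro2022} that the Lov\'asz hinge is consistent only for modular set functions.

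\section{Deferred Proofs for Section~\ref{sec:guarantees} (Theoretical Guarantees)}
\label{app:main}

Fix $h \in \sH$ and $x \in \sX$, with softmax $s$ and prediction $\hat y$. Define
\[
w_y = S - \E_{y' \mid x}\big[\cost(y,y')\big] \in [0,S],
\qquad
C(s) = \sum_{y \in \sY} w_y\, \phi(s_y),
\]
so that $C(s)$ is the conditional surrogate error. Let $y^*$ maximize $w_y$. Every label vector is predicted at $x$ by some hypothesis, so the conditional regrets of the target and of the surrogate are
\[
\Delta = w_{y^*} - w_{\hat y}
\qquad \text{and} \qquad
R = C(s) - \inf_{s'} C(s'),
\]
where $s'$ ranges over the softmax distributions that $\sH$ realizes at $x$.

By the definition of the minimizability gaps, \eqref{eq:bound} reads $\E_x[\Delta] \leq \Gamma(\E_x[R])$. Since $\Gamma$ is concave, Jensen's inequality reduces this to the pointwise bound $\Delta \leq \Gamma(R)$.

\subsection{Proof of Theorem~\ref{thm:main}}

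\begin{proof}
We may assume $\Delta > 0$, so that $S > 0$ and $\hat y \neq y^*$. With either kind of scores, $\hat y$ is a mode of $s$, and therefore $s_{\hat y} \geq 1/n$.

\medskip
\textbf{Case (a): $\tau \geq 1$.}
The point mass at $y^*$ is a limit of realizable distributions, and $\sum_y s_y^\tau \leq 1$. Hence
\[
\tau R \;\geq\; w_{y^*} - \sum_y w_y s_y^\tau
\;\geq\; \sum_y (w_{y^*} - w_y)\, s_y^\tau
\;\geq\; \Delta\, s_{\hat y}^\tau
\;\geq\; \frac{\Delta}{n^\tau}.
\]

From now on $\tau \in [0,1)$, so $\phi$ is convex and decreasing on $(0,\infty)$. We use two inequalities, valid for $u > 0$ and $v, t \in \Rset$:
\begin{equation}
\label{eq:tools}
\phi(u) - \phi(u e^v) \geq u^\tau v,
\qquad
\log\cosh t \leq t^2/2.
\end{equation}
The first is an equality for $\tau = 0$, and is $e^{\tau v} \geq 1 + \tau v$ for $\tau > 0$. The second holds because $(\log\cosh)'' \leq 1$.

\medskip
\textbf{Case (b): additive costs.}
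Here $w_y = a_0 + \sum_i a_i y_i$ for some reals $a_0, \ldots, a_l$, and $a_i y^*_i \geq 0$ because $y^*$ is a maximizer. Let $I = \{i \colon \hat y_i \neq y^*_i\}$ and $k = |I| \geq 1$. Then $\Delta = 2\sum_{i \in I} a_i y^*_i$. Let $q^t$ be the softmax obtained by replacing $z_i$ with $t y^*_i$ for all $i \in I$, and write $q = q^0$. Each $q^t$ is realizable.

\emph{Zeroing the wrong scores does not increase $C$.}
Take $i \in I$, and pair each $y$ such that $y_i = y^*_i$ with the vector $\bar y$ obtained by flipping its $i$-th coordinate. Then $w_y \geq w_{\bar y} \geq 0$. Since $y^*_i z_i \leq 0$, we can write $s_y = m - d$ and $s_{\bar y} = m + d$ with $d \geq 0$. By \eqref{eq:product}, setting $z_i = 0$ replaces both probabilities by $m$. By convexity, the contribution of this pair to $C$ decreases by
\[
w_y\big[\phi(m-d) - \phi(m)\big] + w_{\bar y}\big[\phi(m+d) - \phi(m)\big]
\geq -\phi'(m)\, d\, (w_y - w_{\bar y}) \geq 0.
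\]
Treating each $i \in I$ in turn gives $C(s) \geq C(q)$.

\emph{Shifting them decreases $C$.}
Let $Z = \sum_y q_y^\tau$. For $i \in I$, flipping $y_i$ leaves $q_y$ unchanged, so the same pairing gives $\sum_y w_y q_y^\tau y_i = a_i Z$. By \eqref{eq:product}, $\log(q^t_y / q_y) = t\sum_{i \in I} y^*_i y_i - k \log\cosh t$. Therefore
\begin{align*}
R \geq C(q) - C(q^t)
&\geq \sum_y w_y q_y^\tau \Big(t \sum_{i \in I} y^*_i y_i - \frac{k t^2}{2}\Big) \tag{by \eqref{eq:tools}}\\
&\geq \frac{Z}{2}\big(t\Delta - S k t^2\big) \tag{$w_y \leq S$}\\
&= \frac{Z \Delta^2}{8 S k}. \tag{choosing $t = \frac{\Delta}{2Sk}$}
\end{align*}
Finally, $q_y \leq 2^{-k}$ for every $y$, so
\[
Z = \sum_y q_y\, q_y^{\tau - 1} \geq 2^{k(1-\tau)} \geq \frac{2k}{n^\tau},
\]
where we used $2k \leq 2^k \leq n$. Thus $R \geq \Delta^2/(4 S n^\tau)$, as required. Using $2^{k(1-\tau)} \geq k(1-\tau)$ in the last step gives the same bound with $2/(1-\tau)$ in place of $n^\tau$.

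\medskip
\textbf{Case (c): joint scores.}
Now every positive distribution is realizable. Let $u = s_{\hat y}$, $t = \Delta/(2S)$ and $d = u \tanh t < u$, and move mass $d$ from $\hat y$ to $y^*$. Since $u \pm d = u\, e^{\pm t - \log\cosh t}$,
\begin{align*}
R &\geq w_{y^*}\big[\phi(s_{y^*}) - \phi(s_{y^*} + d)\big] + w_{\hat y}\big[\phi(u) - \phi(u - d)\big]\\
&\geq w_{y^*}\big[\phi(u) - \phi(u + d)\big] + w_{\hat y}\big[\phi(u) - \phi(u - d)\big] \tag{convexity, $s_{y^*} \leq u$}\\
&\geq u^\tau \big(t\Delta - S t^2\big) \tag{by \eqref{eq:tools}, $w_{y^*} + w_{\hat y} \leq 2S$}\\
&\geq \frac{\Delta^2}{4 S n^\tau}. \tag{$u \geq 1/n$}
\end{align*}
In all three cases, $\Delta \leq \Gamma(R)$.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:necessity} (Necessity)}
\label{app:necessity}

We concentrate the input distribution on a single point and denote the distribution of the labels by $\pi$. Both minimizability gaps are then zero, and the two estimation errors are the quantities $\Delta$ and $R$ of Appendix~\ref{app:main}.

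Let $\tau \in [0,1)$, and suppose that all $w_y$ are positive. Fix $i$, let $p = e^{z_i}/(2\cosh z_i)$, and define
\[
W_i^{\pm} = \sum_{y \colon y_i = \pm 1} w_y \prod_{j \neq i} \Big(\frac{e^{y_j z_j}}{2\cosh z_j}\Big)^{\tau}.
\]
With the other scores fixed, $\partial C/\partial p = W_i^-(1-p)^{\tau-1} - W_i^+ p^{\tau-1}$, which is strictly increasing in $p$. The unique optimal value of $z_i$ is therefore given by
\begin{equation}
\label{eq:opt}
e^{2(1-\tau) z_i} = W_i^+ / W_i^-.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

\begin{proof}
Let $\epsilon = 2^{-1/(1-\tau)}$. Let $\pi$ assign masses proportional to $1 + \epsilon$, $1$ and $1$ to the vectors that begin with $(+,+)$, $(-,+)$ and $(-,-)$, respectively, and equal $+1$ in all other coordinates.

Here $S = n(n-1)$ and $w_y = S - 1 + \pi_y \in [S-1, S]$, so every ratio in \eqref{eq:opt} lies in $[1/2, 2]$. Optimizing the coordinates one after another moves any score vector into a fixed compact box without increasing $C$. Hence a global minimizer $z$ exists, and some $h \in \sH$ realizes it. It satisfies \eqref{eq:opt} for every $i$. In particular, $e^{2 z_2} \leq 1/\epsilon$.

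The constant $S - 1$ cancels in $W_1^+ - W_1^-$, which is thus a positive multiple of
\[
(1 + \epsilon) e^{\tau z_2} - e^{\tau z_2} - e^{-\tau z_2}
= e^{-\tau z_2}\big(\epsilon\, e^{2\tau z_2} - 1\big)
\leq e^{-\tau z_2}\big(\epsilon^{1-\tau} - 1\big) < 0.
\]
By \eqref{eq:opt}, $z_1 < 0$. So $h$ does not predict the unique mode $(+, \ldots, +)$ of $\pi$. Consequently $\Delta \geq \epsilon/(3 + \epsilon) > 0$, while $R = 0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(b). Conversely, assume that a bound holds. For $\nu \in \Rset^{\sY}$, define the linear maps
\[
w_y(\nu) = \sum_{y' \in \sY} \nu_{y'} \big[S - \cost(y,y')\big],
\qquad
A(\nu) = \sum_{y \in \sY} w_y(\nu)\, y \in \Rset^l.
\]
The cost has at least two positive entries, so $w_y(\pi) > 0$ for every distribution $\pi$. For $\tau = 0$, the function $C$ is a sum of functions of one score each, and $W_i^+ - W_i^- = A_i(\pi)$. By \eqref{eq:opt}, its minimizer exists and predicts $\sign A(\pi)$. Since $\Gamma(0) = 0$, this prediction is optimal. After rescaling,
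\begin{equation}
\label{eq:star}
\sign A(\nu) \text{ maximizes } y \mapsto w_y(\nu) \qquad \text{for every } \nu \geq 0.
\end{equation}

\emph{The map $A$ sends $\{\nu \geq 0\}$ onto $\Rset^l$.}
Let $\delta_y$ be the point mass at $y$, and let $y^- = (-1, \ldots, -1)$. For small $\eta \geq 0$, the unique maximizer of $w(\delta_y + \eta\delta_{y^-})$ is $y$, so $\sign A(\delta_y + \eta\delta_{y^-}) = y$. In particular, all coordinates of $A(\delta_{y^-})$ are negative, and it follows that $y_i A_i(\delta_y) > 0$ for all $i$ and $y$. The vectors $A(\delta_y)$ thus meet every open orthant. No closed half-space with the origin on its boundary contains them all, so the cone they generate is $\Rset^l$.

\emph{If $A(\nu) = 0$, then $w_y(\nu)$ does not depend on $y$.}
For $\nu \geq 0$, apply \eqref{eq:star} to $\nu + \eta\delta_y$ and let $\eta \downarrow 0$. This shows that every $y$ is a maximizer. For general $\nu$, use the previous step to choose $\nu' \geq 0$ such that $\nu_0 = \nu' + \sum_y \delta_y$ lies in $\ker A$. For large $M$, the vector $\nu = (\nu + M\nu_0) - M\nu_0$ is a difference of two non-negative elements of $\ker A$, and the claim follows by linearity.

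\emph{The cost is additive.}
The linear form $w_y - w_{y^-}$ vanishes on $\ker A$, so $w_y(\nu) - w_{y^-}(\nu) = \langle v_y, A(\nu)\rangle$ for some $v_y \in \Rset^l$. By \eqref{eq:star} and the first step, the continuous function $F(a) = \max_{y'} \langle v_{y'}, a\rangle$ equals $\langle v_y, a\rangle$ on the open orthant of $y$, and hence on its closure. Evaluating at $a = y_i e_i$, where $e_i$ is the $i$-th basis vector, gives $(v_y)_i = y_i F(y_i e_i)$. Therefore, for all $y, y' \in \sY$,
\[
S - \cost(y, y') = w_{y^-}(\delta_{y'}) + \sum_{i=1}^l y_i F(y_i e_i)\, A_i(\delta_{y'}).
\]
The first term does not depend on the prediction $y$, and the $i$-th summand depends on it only through $y_i$. Thus the cost is additive.
\end{proof}

\end{document}
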